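\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}

\title{Weakly Quasar-Convex Interpolation:\\ A Two-Point Theorem with Sharp Constant $9$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper determines which function values and gradients can come from a smooth weakly quasar-convex function with a given minimizer and minimum value. We prove that if every two of the data can be interpolated by such a function with $L$-Lipschitz gradient, then all of them can be interpolated by one with $9L$-Lipschitz gradient, with the same parameters $(\rho,\gamma)$ and the same quadratic growth constant. The data may be given on an arbitrary subset of $\R^n$. The factor $9$ is optimal in every dimension $n\ge2$, while on the line no factor is needed. We also give a necessary and sufficient condition for interpolation with the constant $L$ itself, and show that for $n\geq2$ no condition involving a bounded number of points at a time can be exact. The results include star-convex and quasar-convex functions as particular cases.

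\medskip
\noindent{\small\emph{Keywords}: Quasar-convexity; Whitney extension; Interpolation conditions; Finiteness principle; Proximal hull.}

\medskip
\noindent{\bf Mathematics Subject Classification: 90C26, 26B25, 41A29, 54C20.}
\end{abstract}

\section{Introduction}

Global guarantees in nonconvex optimization often rest on inequalities that compare each point with one minimizer. Star-convexity \cite{NP} and quasar-convexity \cite{HMR,HSS} are the standard examples. Khademi and Lara \cite{KL} recently introduced weakly quasar-convex functions, which include these two classes and all weakly convex functions that attain their minimum. They showed that the new class is stable under the Moreau envelope, and analyzed the proximal point method under quadratic growth. Exact moduli for the class were then studied in \cite{MSHS}. A first-order method, however, sees only a list of points, values and gradients. We ask which lists can be produced by a smooth function in the class.

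For unconstrained functions, this is the $C^{1,1}$ case of Whitney's extension problem \cite{Wh}. By the theorems of Wells \cite{We} and Le Gruyer \cite{LG}, values and gradients admit an $L$-smooth extension as soon as every two of them do. The same holds for convex functions \cite{AM,THG}, and explicit extensions are given by convex envelopes \cite{ALM} or by Lasry--Lions regularization \cite{DHLL}. Such interpolation theorems are what makes the performance estimation method of \cite{DT} exact \cite{THG}. Conditions for further classes, and ways to strengthen inexact ones, are developed in \cite{RH,RHT}.

Other shape constraints are more delicate. Fefferman, Israel and Luli \cite{FIL} proved a finiteness principle for nonnegative functions, with constants depending on the dimension, and Jiang and Luli \cite{JL} studied optimal monotone $C^{1,1}$ interpolation in one variable. Fefferman and Klartag \cite{FK} showed that finiteness principles with constants close to one can fail for unconstrained $C^2$ interpolation. To our knowledge, no extension theorem is available for smooth weakly quasar-convex functions, or even for smooth star-convex ones. The usual substitute combines the smoothness inequalities with the first-order quasar-convexity inequality at each data point. It does not guarantee an extension with any smoothness constant (Example~\ref{ex:usual}).

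We make three contributions. First, we show that the proximal hull preserves weak quasar-convexity, and use this to characterize the data that extend with a prescribed smoothness constant (Theorem~\ref{thm:exact}). Second, we prove our main result: explicit two-point inequalities, which are necessary for an $L$-smooth extension, are sufficient for a $9L$-smooth one (Theorem~\ref{thm:main}). Nothing is lost in $\rho$, in $\gamma$ or in the growth constant. Finally, we prove that $9$ cannot be lowered when $n\ge2$, and that testing $k$ points instead of two never brings the factor down to $1$ (Theorem~\ref{thm:sharp}). Thus exact two-point conditions, which exist for smooth functions and for smooth convex functions, do not exist for smooth star-convex functions.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:ext} treats the proximal hull and the exact criterion. Section~\ref{sec:two} contains the two-point theorem and the examples showing its sharpness. Section~\ref{sec:con} lists what remains open.

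\section{Preliminaries and Basic Definitions}\label{sec:pre}

We work in Euclidean $\R^n$ and write $Q(x):=\frac12\|x\|^2$. Functions are real-valued unless stated otherwise. For $\kappa\in\R$, a function $u$ is \emph{$\kappa$-semiconcave} if $u-\kappa Q$ is concave, and a \emph{paraboloid of curvature $\kappa$} if $u-\kappa Q$ is affine. For $K>0$, it is \emph{$K$-weakly convex} if $u+KQ$ is convex, and \emph{$K$-smooth} if it has a $K$-Lipschitz gradient. Recall that $u$ is $K$-smooth if and only if it is $K$-semiconcave and $K$-weakly convex.

If two $\kappa$-semiconcave functions $u_1,u_2$ have a common $\kappa$-semiconcave majorant, then they have a least one, namely
\begin{equation}\label{eq:join}
(u_1\vee_\kappa u_2)(x)=\sup\big\{\lambda u_1(z_1)+(1-\lambda)u_2(z_2)-\kappa\lambda(1-\lambda)Q(z_1-z_2)\big\},
\end{equation}
where $\lambda\in\,]0,1[$ and $\lambda z_1+(1-\lambda)z_2=x$. This is the formula for the concave hull of $u_1-\kappa Q$ and $u_2-\kappa Q$.

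If $u\ge0$, its largest $K$-weakly convex minorant is the \emph{proximal hull} $P_Ku:=\operatorname{conv}(u+KQ)-KQ$ (see \cite{RW}). Explicitly,
\begin{equation}\label{eq:hull}
P_Ku(x)=\inf\Big\{\sum_m\lambda_m\big(u(x+d_m)+KQ(d_m)\big):\ \sum_m\lambda_md_m=0\Big\},
\end{equation}
where the infimum runs over finite convex combinations. The Moreau envelope of $u$ with parameter $\beta>0$ is $u^\beta(x):=\inf_y\{u(y)+\beta^{-1}Q(x-y)\}$.

Let $\gamma\in\,]0,1]$ and $\rho\ge0$. After translations, we may assume that the prescribed minimizer is the origin and that the minimum value is zero. A function $h\ge0$ with $h(0)=0$ is \emph{$(\rho,\gamma)$-weakly quasar-convex} \cite[Definition 2]{KL} if
\[
h((1-\lambda)x)\le(1-\gamma\lambda)h(x)+\gamma\rho\,\lambda\Big(1-\tfrac{\lambda}{2-\gamma}\Big)Q(x),\qquad\forall x\in\R^n,\ \forall\lambda\in[0,1].
\]
The case $\rho=0$ is $\gamma$-quasar-convexity, and $(\rho,\gamma)=(0,1)$ is star-convexity. Throughout,
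\[
c:=\frac{\gamma\rho}{2-\gamma}.
\]
We use two results of \cite{KL}:
\begin{itemize}
\item[$(i)$] A function $h\geq0$ with $h(0)=0$ is $(\rho,\gamma)$-weakly quasar-convex if and only if $h+cQ$ is $\gamma$-quasar-convex \cite[Proposition 8]{KL}.
\item[$(ii)$] If $h$ is proper, lower semicontinuous (possibly extended-valued) and $(\rho,\gamma)$-weakly quasar-convex, and $c\beta<1$, then $h^\beta$ is $\big(\frac{\rho}{1-c\beta},\gamma\big)$-weakly quasar-convex \cite[Theorem 17]{KL}.
\end{itemize}

\section{Smooth Weakly Quasar-Convex Extensions}\label{sec:ext}

We fix $\rho$, $\gamma$ and a growth constant $\mu\ge0$. The choice $\mu=0$ imposes no growth condition.

\begin{definition}[Jets and Extensions]
For $L>0$ with $L\ge\mu$, let $\W_L$ be the set of $L$-smooth, $(\rho,\gamma)$-weakly quasar-convex functions $h:\R^n\to\R$ with $h(0)=0$ and $h\ge\mu Q$. A \emph{jet} on a nonempty set $E\subseteq\R^n\setminus\{0\}$ is a pair of maps $f:E\to\R$ and $v:E\to\R^n$. An \emph{extension} of the jet is a function $h$ with $h=f$ and $\nabla h=v$ on $E$.
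\end{definition}

Given a jet, we set $E_0:=E\cup\{0\}$, $f(0):=0$, $v(0):=0$, and
\[
p_y^\kappa(z):=f(y)+\langle v(y),z-y\rangle+\kappa Q(z-y),\qquad
\mathcal S_K:=\{\mu Q\}\cup\{p_y^{-K}:\ y\in E_0\}.
\]
Every extension $h\in\W_K$ satisfies $q\le h\le p_x^K$ for all $q\in\mathcal S_K$ and $x\in E_0$.

\subsection{Basic Properties}

For $s>0$ and $\kappa\in\R$, define
\[
T_su(x):=s^{-\gamma}u(sx)+c\,(s^{2-\gamma}-1)Q(x),\qquad \kappa_s:=(\kappa+c)s^{2-\gamma}-c .
\]
The maps $T_s$ preserve order, commute with suprema and infima, and satisfy $T_sT_t=T_{st}$. Moreover,
\begin{equation}\label{eq:curv}
(T_su-\kappa_sQ)(x)=s^{-\gamma}(u-\kappa Q)(sx).
\end{equation}
Hence $T_s(\kappa Q)=\kappa_sQ$, and $T_s$ maps the $\kappa$-semiconcave functions onto the $\kappa_s$-semiconcave ones. It follows that
\begin{equation}\label{eq:Tjoin}
T_s(u_1\vee_\kappa u_2)=T_su_1\vee_{\kappa_s}T_su_2 .
\end{equation}

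The next characterization is known in an equivalent form (see \cite[Theorem 11]{MSHS}, and \cite{HSS} for the differentiable quasar-convex case). We include the short proof.

\begin{lemma}\label{lem:dil}
A function $h\ge0$ with $h(0)=0$ is $(\rho,\gamma)$-weakly quasar-convex if and only if $T_sh\le h$ for every $s\in\,]0,1]$.
\end{lemma}

\begin{proof}
Let $g:=h+cQ\ge0$. By $(i)$, weak quasar-convexity means that $g(sx)\le(1-\gamma(1-s))g(x)$ for all $x$ and $s\in[0,1]$. Applying this $N$ times with $s^{1/N}$ in place of $s$, and letting $N\to\infty$, gives $g(sx)\le s^\gamma g(x)$, which is $T_sh\le h$. The converse follows from $s^\gamma\le1-\gamma(1-s)$.
\end{proof}

\begin{example}[The Usual Inequalities Are Not Enough]\label{ex:usual}
Let $n=1$, $E=\{1,2\}$ and $A>4(c+\mu)$, and set $f(1)=v(1)=v(2)=A$ and $f(2)=A/2$. At both points, $f(x)\ge\mu Q(x)$ and $\langle v(x),x\rangle\ge\gamma f(x)$. Since $E_0$ is finite, all the inequalities expressing $L$-smoothness hold for large $L$. However, Lemma~\ref{lem:dil} with $s=\frac12$ gives $h(1)\le h(2)+2c$ for every $(\rho,\gamma)$-weakly quasar-convex $h$. So the jet has no extension in any $\W_L$.\qed
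\end{example}

\subsection{The Proximal Hull}

The following result reduces the construction of smooth functions in the class to that of semiconcave ones. Obtaining smoothness from a convex envelope is the method of \cite{ALM}. The additional point here is that the parameters $(\rho,\gamma)$ are preserved.

\begin{proposition}[The Proximal Hull Preserves Weak Quasar-Convexity]\label{prop:hull}
Let $K>0$, $K\ge\mu$, and let $u\ge\mu Q$ with $u(0)=0$. Assume that $T_su\le u$ for all $s\in\,]0,1]$, or that $c\ge K$. Then $\mu Q\le P_Ku\le u$ and $T_sP_Ku\le P_Ku$ for all $s\in\,]0,1]$. If $u$ is also $K$-semiconcave, then $P_Ku\in\W_K$.
\end{proposition}

\begin{proof}
The bounds hold because $\mu Q$ is a convex minorant of $u$. If $c\ge K$, then $g:=P_Ku+cQ$ is convex, nonnegative and zero at the origin, so $g(sx)\le sg(x)\le s^\gamma g(x)$.

If $c<K$, then $(-K)_s+K=(K-c)(1-s^{2-\gamma})\ge0$. By \eqref{eq:curv}, $T_sP_Ku$ is therefore $K$-weakly convex. Since $T_sP_Ku\le T_su\le u$, the maximality of $P_Ku$ gives $T_sP_Ku\le P_Ku$.

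Finally, if $u$ is $K$-semiconcave, then \eqref{eq:hull} expresses $P_Ku$ as an infimum of $K$-semiconcave functions. Thus $P_Ku$ is $K$-smooth, and Lemma~\ref{lem:dil} applies.
\end{proof}

The Moreau envelope in $(ii)$ need not be differentiable. Taking its proximal hull, which yields a Lasry--Lions envelope \cite{LL}, gives a smooth function with the same modulus.

\begin{corollary}[Smoothing within the Class]
Let $h$ and $\beta$ be as in $(ii)$. Then $P_{1/\beta}(h^\beta)$ is $\frac1\beta$-smooth and $\big(\frac{\rho}{1-c\beta},\gamma\big)$-weakly quasar-convex, and $h^{2\beta}\le P_{1/\beta}(h^\beta)\le h^\beta$.
\end{corollary}

\begin{proof}
The envelope $h^\beta$ is $\frac1\beta$-semiconcave. By $(ii)$, Proposition~\ref{prop:hull} applies with $\mu=0$ and modulus $\rho/(1-c\beta)$. The lower bound follows from \eqref{eq:hull} and $(h^\beta)^\beta=h^{2\beta}$.
\end{proof}

\subsection{An Exact Criterion}

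Fix a jet and $K>0$ with $K\ge\mu$. A \emph{$K$-chain} is a finite sequence $\omega=((s_1,q_1),\dots,(s_N,q_N))$ with $0<s_1\le\dots\le s_N\le1$ and $q_i\in\mathcal S_K$. We associate with it the functions
\begin{equation}\label{eq:rec}
F_1:=T_{s_1}q_1,\qquad F_i:=F_{i-1}\vee_{K_{s_i}}T_{s_i}q_i\quad(2\le i\le N),\qquad F_\omega:=F_N .
\end{equation}
These are well defined. Indeed, $K_s$ and $\mu_s$ are nondecreasing in $s$, we have $\mu_s\le K_s$, and each $q_i-\mu Q$ is bounded above. So, by induction, both $F_{i-1}$ and $T_{s_i}q_i$ are $K_{s_i}$-semiconcave and lie below $\mu_{s_i}Q$ plus a constant.

Iterating \eqref{eq:join} gives the explicit expression
\[
F_\omega(x)=\sup\Big\{\sum_{i=1}^N\lambda_i\,T_{s_i}q_i(z_i)-\sum_{i=2}^NK_{s_i}\frac{\lambda_i\Lambda_{i-1}}{\Lambda_i}\,Q(z_i-\overline z_{i-1})\Big\}.
\]
Here $\Lambda_i:=\sum_{j\le i}\lambda_j$ and $\overline z_i:=\Lambda_i^{-1}\sum_{j\le i}\lambda_jz_j$, and the supremum is over $\lambda_i>0$ and $z_i\in\R^n$ with $\Lambda_N=1$ and $\overline z_N=x$.

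\begin{theorem}[Exact Interpolation]\label{thm:exact}
A jet has an extension in $\W_K$ if and only if
\begin{equation}\label{eq:chain}
F_\omega(x)\le f(x)\qquad\text{for every $x\in E_0$ and every $K$-chain $\omega$}.
\end{equation}
In that case, $P_K(\sup_\omega F_\omega)$ is such an extension.
\end{theorem}

\begin{proof}
($\Rightarrow$) Let $h\in\W_K$ be an extension. The function $T_{s_i}h$ is $K_{s_i}$-semiconcave and majorizes $T_{s_i}q_i$ and, for $i\ge2$, $T_{s_{i-1}}h$. By induction, $F_i\le T_{s_i}h\le h$, which gives \eqref{eq:chain}.

($\Leftarrow$) Suppose that $\omega$ is a subsequence of a chain $\omega'$, occupying the positions $j_1<\dots<j_N$. The minimality in \eqref{eq:rec} gives $F_i\le F'_{j_i}$ by induction, so
\begin{equation}\label{eq:mono}
F_\omega\le F_{\omega'} .
\end{equation}
Any two chains can be merged into one. Hence the $F_\omega$ form an upward directed family of $K$-semiconcave functions. Let $F$ be their supremum. Chains of length one show that $F\ge q$ for all $q\in\mathcal S_K$.

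If $\omega$ contains $(1,\mu Q)$, then $F_\omega\ge0$, and semiconcavity and \eqref{eq:chain} give
\[
F_\omega(x)\le F_\omega(x)+F_\omega(-x)\le2F_\omega(0)+K\|x\|^2\le K\|x\|^2 .
\]
Thus $F$ is finite and $F(0)=0$. As a directed supremum of $K$-semiconcave functions, $F$ is $K$-semiconcave.

Let $s\in\,]0,1]$. By \eqref{eq:Tjoin}, $T_sF_\omega$ is the function associated with the chain $((ss_i,q_i))_i$, so $T_sF\le F$. Proposition~\ref{prop:hull} now shows that $h:=P_KF\in\W_K$.

For $y\in E$, the paraboloid $p_y^{-K}$ is a $K$-weakly convex minorant of $F$, so $p_y^{-K}\le h$. Also $h(y)\le F(y)\le f(y)=p_y^{-K}(y)$. Therefore $h(y)=f(y)$ and $\nabla h(y)=v(y)$.
\end{proof}

\section{The Two-Point Theorem and Its Sharpness}\label{sec:two}

Condition \eqref{eq:chain} involves arbitrarily many data at once. We compare it with the two-point condition
\begin{equation}\label{eq:C}\tag{$\mathrm C_L$}
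\mu Q\le p_x^L\quad\text{and}\quad T_sp_y^{-L}\le p_x^L\quad\text{on }\R^n,\qquad\forall x,y\in E_0,\ \forall s\in\,]0,1].
\end{equation}
Minimizing the difference of the two paraboloids puts the second inequality in closed form:
\begin{equation}\label{eq:closed}
f(x)\ \ge\ T_sp_y^{-L}(x)+\frac{\|v(x)-\nabla(T_sp_y^{-L})(x)\|^2}{2\big(L+c+(L-c)s^{2-\gamma}\big)} .
\end{equation}
For $s=1$, this is the condition of Wells and Le Gruyer \cite{We,LG}.

The classical extension starts from the infimum of the upper paraboloids $p_x^L$. In our class, the paraboloids $T_tp_x^L$ with $t>1$ are upper bounds as well, and their curvatures are unbounded. Their infimum therefore need not be semiconcave. We will use it only as a barrier for the recursion \eqref{eq:rec}.

\subsection{Extension with Constant $9L$}

We need two lemmas, both stated for $L=1$. The first controls the insertion of one datum into a chain, and it is the source of the number $9$.

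\begin{lemma}\label{lem:nine}
Let $y\in E_0$, and let $q\le p_y^1$ be a paraboloid of curvature $-1$. Then
\[
q\vee_9p_y^{-9}\le\max\{q,p_y^{-1}\}.
\]
\end{lemma}

\begin{proof}
Subtract $p_y^{-1}$ from all the functions and translate $y$ to the origin. Then $q$ is affine with $q(z)\le\|z\|^2$, and we need a $10$-semiconcave function $\psi$ such that
\[
\max\{q(z),-4\|z\|^2\}\le\psi(z)\le\max\{q(z),0\}.
\]
If $q$ is constant, take $\psi=0$. Otherwise write $q(z)=-bd$, where $b>0$, $d:=t_0-\langle e,z\rangle$ and $\|e\|=1$. The hypothesis $q\le\|\cdot\|^2$ means that $b\le4t_0$. Define
\[
\psi(z):=\begin{cases}-bd,&d\le0,\\ -bd+5d^2,&0\le d\le b/5,\\ 0,&d\ge b/5.\end{cases}
\]
As a function of $d$, it is $C^1$ at $0$, its derivative jumps downward at $b/5$, and its second derivative is at most $10$ elsewhere. Hence $\psi$ is $10$-semiconcave. Clearly $q\le\psi\le\max\{q,0\}$, and $\psi\ge0$ outside the middle range. In the middle range,
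\[
\psi(z)+4\|z\|^2\ge-4t_0d+5d^2+4(t_0-d)^2=(3d-2t_0)^2\ge0.\qedhere
\]
\end{proof}

The map $T_s$ may push a function below $\mu Q$. The second lemma shows that restoring this lower bound changes the function only where it is small.

\begin{lemma}\label{lem:barrier}
Let $c,\mu\in[0,1]$, $\nu:=c+\mu$ and $s\in\,]0,1[$. If $G\ge\mu Q$ is $9$-semiconcave, then
\[
T_sG\vee_9\mu Q\le\max\{T_sG,(\mu+4\nu)Q\}.
\]
\end{lemma}

\begin{proof}
Set $\tau:=1-s^{2-\gamma}\in\,]0,1[$, $M:=9-\mu$ and $g:=T_sG-\mu Q$. By \eqref{eq:curv}, $g$ is $(M-\tau(M+\nu))$-semiconcave and $g\ge-\tau\nu Q$. Fix $x$, and choose a paraboloid $\pi\ge g$ of curvature $M-\tau(M+\nu)$ with $\pi(x)=g(x)$. It suffices to find a paraboloid $\pi'\ge\max\{\pi,0\}$ of curvature $M$ with $\pi'(x)\le\max\{g(x),4\nu Q(x)\}$.

\smallskip
\noindent\textbf{Case $g(x)\le3\nu Q(x)$.} The paraboloid $\pi':=\pi+\tau\nu Q+\tau MQ(\cdot-x)$ has these properties.

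\smallskip
\noindent\textbf{Case $g(x)>3\nu Q(x)$.} Take $\pi':=\pi+\tau(M+\nu)Q(\cdot-x)$. Only nonnegativity has to be checked. Let $z$ minimize $\pi'$, and suppose that $\pi'(z)<0$. Then
\[
g(x)=\pi'(x)<MQ(z-x)\qquad\text{and}\qquad(M+\nu)\|z-x\|^2<\nu\|z\|^2,
\]
where the second inequality uses $\pi\ge-\tau\nu Q$. The triangle inequality gives $(\sqrt{M+\nu}-\sqrt\nu)\|z-x\|\le\sqrt\nu\,\|x\|$. Since $M+\nu=9+c\ge4\nu$, we obtain
\[
g(x)<\frac{\sqrt{M+\nu}+\sqrt\nu}{\sqrt{M+\nu}-\sqrt\nu}\,\nu Q(x)\le3\nu Q(x),
\]
a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}[Two-Point Theorem]\label{thm:main}
Let $L>0$ and $L\ge\mu$. Every jet satisfying \eqref{eq:C} has an extension in $\W_{9L}$. In particular, if every restriction of a jet to at most two points has an extension in $\W_L$, then the whole jet has an extension in $\W_{9L}$.
\end{theorem}

\begin{proof}
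If $h\in\W_L$ matches the jet at $x$ and $y$, then $\mu Q\le h\le p_x^L$ and $T_sp_y^{-L}\le T_sh\le h\le p_x^L$. So the second assertion follows from the first.

Dividing $f,v,\rho,\mu$ by $L$, we may assume that $L=1$, and hence $\mu\le1$. Let $U:=\inf_{x\in E_0}p_x^1$. This function is $1$-semiconcave, majorizes every member of $\mathcal S_1$, and equals $f$ on $E_0$. If $c\ge1$, then $P_1U\in\W_1$ by Proposition~\ref{prop:hull}. It is an extension because $p_y^{-1}\le P_1U\le p_y^1$ for $y\in E$.

From now on, let $c<1$ and $\nu:=c+\mu$, and define
\begin{equation}\label{eq:u}
u:=\inf_{t\ge1}T_tU,\qquad\Phi:=P_1u .
\end{equation}
Since $T_s(\mu Q)\le\mu Q$ for $s\le1$, condition \eqref{eq:C} gives $q\le u$ for all $q\in\mathcal S_1$. Also $T_su=\inf_{t\ge s}T_tU\le u$ for $s\le1$. The members of $\mathcal S_1$ are $1$-weakly convex, so Proposition~\ref{prop:hull} and the maximality of $\Phi$ yield
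\begin{equation}\label{eq:Phi}
q\le\Phi\le p_x^1\quad\text{and}\quad T_s\Phi\le\Phi,\qquad\forall q\in\mathcal S_1,\ \forall x\in E_0,\ \forall s\in\,]0,1].
\end{equation}
We will show that $F_\omega\le\Phi$ for every $9$-chain $\omega$. As $\Phi=f$ on $E_0$, Theorem~\ref{thm:exact} with $K=9$ then completes the proof.

\medskip
\noindent\emph{Step 1: $\Phi$ is an infimum of paraboloids, each of which has curvature at most $9$ or majorizes $(\mu+4\nu)Q$.}
Consider $V=T_tp_x^1$ with $t\ge1$, and put $R:=t^{2-\gamma}$. The curvature of $V+Q$ is $2+(1+c)(R-1)$. Write it as $2/w$, so that $w\in\,]0,1]$ and $1/w-1\le R-1$. Since $V\ge T_t(\mu Q)=(\mu+\nu(R-1))Q$, we get
\[
V+Q\ge\Big(1+\mu+\nu\big(\tfrac1w-1\big)\Big)Q=\frac{Q}{\alpha(w)},\qquad\text{where }\ \alpha(w):=\frac{w}{\nu+(1-c)w}.
\]
Thus the Fenchel conjugate $(V+Q)^*$ is a paraboloid of curvature $w/2$ lying below $\alpha(w)Q$. Note that $\alpha$ is concave on $]0,1]$.

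By definition, $\Phi+Q=\operatorname{conv}(u+Q)$ is the infimum of the finite convex functions
\[
Z(z):=\min\Big\{\sum_m\lambda_m(V_m+Q)(z_m):\ \sum_m\lambda_mz_m=z\Big\},
\]
indexed by finite families $(V_m)$ of the above form and convex weights $(\lambda_m)$. We have $Z^*=\sum_m\lambda_m(V_m+Q)^*$. With $w:=\sum_m\lambda_mw_m$, this is a paraboloid of curvature $w/2$, and it lies below $\alpha(w)Q$ by Jensen's inequality. Conjugating again, $Z-Q$ is a paraboloid of curvature $2/w-1$ that majorizes $(\mu+\nu(1/w-1))Q$. If its curvature exceeds $9$, then $1/w-1>4$. This proves the claim.

\medskip
\noindent\emph{Step 2: If $G$ is $9$-semiconcave and $\mu Q\le G\le\Phi$, then $T_sG\vee_9\mu Q\le\Phi$ for $s\in\,]0,1[$.}
Let $V\ge\Phi$ be one of the paraboloids given by Step 1. By \eqref{eq:Phi}, $V$ majorizes $T_sG$ and $\mu Q$. If its curvature is at most $9$, then $T_sG\vee_9\mu Q\le V$ by minimality. Otherwise $V\ge(\mu+4\nu)Q$, and the same inequality follows from Lemma~\ref{lem:barrier}. Now take the infimum over $V$.

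\medskip
\noindent\emph{Step 3: If $G\le\Phi$ is $9$-semiconcave, then $G\vee_9p_y^{-9}\le\Phi$ for $y\in E_0$.}
Fix $x=\lambda z_1+(1-\lambda)z_2$ as in \eqref{eq:join}. Since $\Phi$ is $1$-weakly convex, there is a paraboloid $q\le\Phi$ of curvature $-1$ with $q(z_1)=\Phi(z_1)\ge G(z_1)$. By \eqref{eq:Phi}, $q\le p_y^1$. Lemma~\ref{lem:nine} gives
\begin{align*}
\lambda G(z_1)+(1-\lambda)p_y^{-9}(z_2)-9\lambda(1-\lambda)Q(z_1-z_2)&\le(q\vee_9p_y^{-9})(x)\\
&\le\max\{q(x),p_y^{-1}(x)\}\le\Phi(x).
\end{align*}
The claim follows by taking the supremum.

\medskip
\noindent\emph{Step 4: Induction along a chain.}
Let $\omega$ be a $9$-chain. By \eqref{eq:mono}, we may insert terms so that each block of equal scales $s_i$ starts with $\mu Q$. Set $G_i:=T_{1/s_i}F_i$. By \eqref{eq:Tjoin},
\[
G_1=\mu Q,\qquad G_i=T_{s_{i-1}/s_i}G_{i-1}\vee_9q_i .
\]
Each $G_i$ is $9$-semiconcave, and we claim that $\mu Q\le G_i\le\Phi$. This holds for $i=1$. Assume it for $i-1$. If $s_{i-1}<s_i$, then $q_i=\mu Q$ and Step 2 applies. If $s_{i-1}=s_i$, then either $q_i=\mu Q$ and $G_i=G_{i-1}$, or $q_i=p_y^{-9}$ and Step 3 applies. Therefore $F_\omega=T_{s_N}G_N\le T_{s_N}\Phi\le\Phi$.
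\end{proof}

\begin{remark}[Worst-Case Analysis]
Fix a deterministic first-order method, a number of steps, an initial condition and a performance measure, all expressed through the iterates, their values and their gradients. Let $e(L)$ be the worst performance over $\W_L$. Let $\widetilde e(L)$ be the worst performance over all jets that are consistent with the method and satisfy \eqref{eq:C}. Theorem~\ref{thm:main} gives
\[
e(L)\le\widetilde e(L)\le e(9L).
\]
Thus every valid worst-case bound is a consequence of the two-point inequalities, once $L$ is replaced by $9L$ in the bound. For each $s$, inequality \eqref{eq:closed} is linear in the function values and in the inner products of points and gradients, which is the form used in performance estimation.\qed
\end{remark}

On the line, the barrier $\Phi$ is itself an extension.

\begin{proposition}[Dimension One]
If $n=1$, a jet has an extension in $\W_L$ if and only if it satisfies \eqref{eq:C}.
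\end{proposition}

\begin{proof}
Necessity and the case $c\ge L$ were treated above, so let $L=1$ and $c<1$. By Proposition~\ref{prop:hull} and \eqref{eq:Phi}, it suffices to show that the function $u$ in \eqref{eq:u} is $1$-semiconcave. We have $0\le u\le U\le Q$ and, for $z>0$,
\[
(u+cQ)(z)=z^\gamma\inf_{y\ge z}y^{-\gamma}(U+cQ)(y),
\]
with a symmetric formula for $z<0$. Hence $u$ is continuous. Near a point where $u<U$, the infimum is a constant $A\ge0$, so $u=A|\cdot|^\gamma-cQ$ is concave there. At any other point, $U$ touches $u$ from above. Thus the continuous function $u-Q$ has a local affine upper support at every point of $\R$, and is therefore concave.
\end{proof}

\subsection{Optimality of the Constant}

Our examples are built by restricting a function to parallel lines. A \emph{profile} is a list $(r_j,\theta_j,a_j,b_j)_{j=1}^N$ of real numbers with $0<r_1<\dots<r_N$. A \emph{$C$-stack} on $J\subseteq\{1,\dots,N\}$ is a family $(\varphi_j)_{j\in J}$ of functions on $\R$ such that
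\[
\varphi_j\text{ is $Cr_j$-smooth},\qquad\varphi_j(\theta_j)=a_j,\qquad\varphi_j'(\theta_j)=b_j,\qquad\varphi_i\le\varphi_j\ \text{ for }i<j.
\]

\begin{lemma}\label{lem:transfer}
Let $n\ge2$, $k\ge1$ and $1\le C'<C$. Suppose that a profile has a $1$-stack of Lipschitz functions on every $J$ with $|J|\le k$, but no $C$-stack on $\{1,\dots,N\}$. Then, for all sufficiently large $L$, there is a jet on $N$ points that has no extension in $\W_{C'L}$, although every restriction to at most $k$ points has an extension in $\W_L$. If $\rho=\mu=0$, this holds for every $L>0$.
\end{lemma}

\begin{proof}
Put $t_j:=r_j^{1/(2-\gamma)}$. Choose a smooth, positive, nondecreasing function $\zeta$ on $]0,\infty[$ that equals $1$ on $[t_1,t_N]$ and is a multiple of $t^{2-\gamma}$ near $0$ and near $\infty$. The function
\[
B(x):=|x_1|^\gamma\zeta(|x_1|)+x_2^2+\dots+x_n^2,
\]
extended by continuity to $x_1=0$, has a Lipschitz gradient. It satisfies $B\ge\mu_0Q$ for some $\mu_0>0$, and $B(sx)\le s^\gamma B(x)$ for $s\in\,]0,1]$.

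\medskip
\noindent\emph{The partial extensions.} Let $\delta\in\,]0,\frac12[$ satisfy $t_{j-1}<(1-\delta)t_j$ for all $j\ge2$. Multiply all functions in the finitely many given stacks by $\chi(\theta/R)$, where $\chi:\R\to[0,1]$ is a smooth compactly supported cutoff equal to $1$ near $0$. As the functions are Lipschitz, this increases their smoothness constants by $O(1/R)$. For large $R$, we obtain compactly supported $(1+\delta)$-stacks. Let $A$ be a constant such that $\varphi_j+A\ge0$ for all their members.

For each $J$ with $|J|\le k$, define $H_J(t,\theta)$ as follows. It vanishes for small $t$. On $[(1-\delta)t_j,t_j]$, for $j\in J$, it passes from its previous value to $\varphi_j(\theta)+A$ by a convex combination, whose weight is a smooth nondecreasing function of $t$ that is constant near both endpoints. Elsewhere it is locally independent of $t$. Then $H_J$ is nonnegative and nondecreasing in $t$. For $\varepsilon>0$, set
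\[
h_J(x):=\delta B(x)+\varepsilon^2x_1^\gamma\,H_J\Big(x_1,\frac{x_2}{\varepsilon x_1}\Big),
\]
where the second term is zero for $x_1\le0$. We have $h_J\ge\delta\mu_0Q$ and $h_J(sx)\le s^\gamma h_J(x)$ for $s\in\,]0,1]$, so $h_J$ is $\gamma$-quasar-convex.

The second term has a locally Lipschitz gradient. With $t=x_1$, $\theta=x_2/(\varepsilon x_1)$ and $D:=\partial_t-\frac\theta t\partial_\theta$, its derivatives $\partial_{22}$, $\partial_{12}$ and $\partial_{11}$ are, almost everywhere,
\[
t^{\gamma-2}\partial_\theta^2H_J,\qquad\varepsilon D(t^{\gamma-1}\partial_\theta H_J),\qquad\varepsilon^2D^2(t^\gamma H_J).
\]
The first is at most $(1+\delta)(1-\delta)^{-2}$ in absolute value. For fixed $\delta$, the other two are uniformly $O(\varepsilon)$, because $H_J$ vanishes for small $t$, is independent of $t$ for large $t$, and is independent of $\theta$ for large $|\theta|$. Choosing $\varepsilon=\varepsilon(\delta)$ small, all the $h_J$ are $\ell_\delta$-smooth, with $\ell_\delta\to1$ as $\delta\downarrow0$.

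The value and gradient of $h_J$ at $y_j:=(t_j,\varepsilon t_j\theta_j,0,\dots,0)$ are the same for all $J\ni j$. They define a jet on $\{y_1,\dots,y_N\}$.

\medskip
\noindent\emph{Absence of a full extension.} Suppose that this jet has a $C$-smooth, $\gamma$-quasar-convex extension $h$. The functions
\[
\theta\mapsto\varepsilon^{-2}\big(t_j^{-\gamma}h(t_j,\varepsilon t_j\theta,0,\dots,0)-\delta\big)-A
\]
are $Cr_j$-smooth, and they are nondecreasing in $j$ by Lemma~\ref{lem:dil}. At $\theta_j$, the $j$th one has value $a_j+\delta r_j\theta_j^2$ and derivative $b_j+2\delta r_j\theta_j$. If such $h$ existed along a sequence $\delta\downarrow0$, the Arzel\`a--Ascoli theorem would produce a $C$-stack on $\{1,\dots,N\}$. We may therefore fix $\delta$ such that no such $h$ exists and $C'\ell_\delta\le C$.

Finally, multiply the jet by $\sigma:=L/\ell_\delta$. Then $\sigma h_J\in\W_L$ as soon as $\sigma\delta\mu_0\ge\mu$. An extension of the new jet in $\W_{C'L}$, divided by $\sigma$, would be a $C$-smooth, $(\rho/\sigma,\gamma)$-weakly quasar-convex extension of the old one. This is impossible if $\rho=0$. If $\rho>0$, it is impossible for all large $\sigma$, again by the Arzel\`a--Ascoli theorem.
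\end{proof}

We now give the two profiles to which the lemma will be applied.

\begin{example}[Three Points That Require the Factor $9$]\label{ex:nine}
For $\eta\in\,]0,\frac12[$, consider the profile
\[
(1,\,0,\,0,\,0),\qquad\big(1+\eta,\,1,\,\tfrac72,\,3\big),\qquad\big(\tfrac1\eta,\,0,\,8\eta,\,0\big).
\]
Each pair of indices carries a $1$-stack of Lipschitz functions. Take the following functions on $[-2,2]$, continued outside by their tangent lines:
\begin{align*}
J=\{1,2\}:&\quad\varphi_1=-\tfrac12\theta^2,&&\varphi_2=1+2\theta+\tfrac12\theta^2;\\
J=\{2,3\}:&\quad\varphi_2=4\theta-\tfrac12\theta^2,&&\varphi_3=8\eta+\tfrac1{2\eta}\theta^2;\\
J=\{1,3\}:&\quad\varphi_1=0,&&\varphi_3=8\eta .
\end{align*}
In each case, the difference on $[-2,2]$ is nonnegative and convex with an interior minimizer. So the order holds on all of $\R$.

Suppose that, for a fixed $C$, a $C$-stack on $\{1,2,3\}$ exists along a sequence $\eta\downarrow0$. Then $\varphi_2\ge\varphi_1\ge-\frac C2\theta^2$ and $\varphi_2(0)\le8\eta$. A subsequence of the $\varphi_2$ converges to a $C$-smooth function $\varphi$ with
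\[
\varphi(0)=\varphi'(0)=0,\qquad\varphi(1)=\tfrac72,\qquad\varphi'(1)=3 .
\]
Taylor's inequality at $1$ and at $0$ gives
\[
\tfrac52-\tfrac C{18}\le\varphi\big(\tfrac23\big)\le\tfrac{2C}9,
\]
that is, $C\ge9$. Hence, for every $C<9$, there is no $C$-stack on $\{1,2,3\}$ when $\eta$ is small.\qed
\end{example}

\begin{example}[An Obstruction Invisible on $k$ Points]\label{ex:k}
Let $k\ge2$, $N:=k+3$, $\Theta:=N+2$ and $r_j:=2j$. For $1\le i\le N$, let $g_i$ be the $C^1$ function that equals $(\theta-i)^2$ on $[0,\Theta]$, has second derivative $-2$ on $]\Theta,\Theta+1[$, and is affine on the two remaining half-lines. It is positive except at $i$, and grows linearly at infinity. Put $S_j:=g_1+\dots+g_j$.

Let $\psi$ be the $C^1$ function that equals $(\Theta+1-\theta)^2$ on $[\Theta,\Theta+1]$, vanishes to the right of this interval, and is affine to its left. Fix $\eta\in\,]0,1]$ so small that $\eta\psi\le g_m+g_{m+1}$ on $\R$ for all $m<N$. The profile prescribes the value and the derivative of
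\[
S_1+\eta\psi\ \text{ at }\theta_1=2,\qquad S_j\ \text{ at }\theta_j=\Theta+1\quad(1<j<N),\qquad S_N\ \text{ at }\theta_N=N .
\]

\noindent\emph{Small sets carry $1$-stacks.} A set $J$ with $|J|\le k$ omits some $m\in\{2,\dots,N-1\}$. Take $\varphi_j=S_j+\eta\psi$ for $j<m$ and $\varphi_j=S_j$ for $j>m$. These functions are Lipschitz, match the profile, and are ordered by the choice of $\eta$. Each $\varphi_j$ is $2j$-smooth, since $\psi''=2$ on the interval where $S_j''=-2j$, and $\psi''=0$ elsewhere.

\medskip
\noindent\emph{The full set does not.} Suppose that $(\varphi_j)_{j=1}^N$ is a $1$-stack. We show by induction that $\varphi_j(j)>S_j(j)$ for $2\le j\le N$. First,
\[
\varphi_2(2)\ge\varphi_1(2)>S_1(2)=S_2(2).
\]
Assume the claim for some $j$ with $2\le j<N$. The function $\varphi_j-S_j$ is convex on $[\Theta,\Theta+1]$ and vanishes with its derivative at $\Theta+1$, so it is nonnegative at $\Theta$. It is concave on $[0,\Theta]$ and positive at $j$, so it is positive at $j+1<\Theta$. Thus
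\[
\varphi_{j+1}(j+1)\ge\varphi_j(j+1)>S_j(j+1)=S_{j+1}(j+1).
\]
For $j=N$, the claim contradicts the profile. So there is no $1$-stack on $\{1,\dots,N\}$ and, by the Arzel\`a--Ascoli theorem, no $C$-stack for some $C>1$.\qed
\end{example}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $n\ge2$, $\gamma\in\,]0,1]$ and $\rho,\mu\ge0$.
\begin{itemize}
\item[$(a)$] Let $1\le C'<9$. For all sufficiently large $L$, there is a jet on three points with no extension in $\W_{C'L}$, whose restrictions to two points all have extensions in $\W_L$.
\item[$(b)$] For every $k\ge2$ there is $C'>1$ with the following property. For all sufficiently large $L$, there is a jet on $k+3$ points with no extension in $\W_{C'L}$, whose restrictions to $k$ points all have extensions in $\W_L$.
\end{itemize}
If $\rho=\mu=0$, both assertions hold for every $L>0$.
\end{theorem}

\begin{proof}
For $(a)$, apply Lemma~\ref{lem:transfer} to Example~\ref{ex:nine} with any $C\in\,]C',9[$. For $(b)$, apply it to Example~\ref{ex:k} with any $C'\in\,]1,C[$.
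\end{proof}

\begin{remark}
The jet in $(b)$ satisfies every condition that is valid on $\W_L$ and involves at most $k$ points besides the minimizer. Hence no system of such conditions, finite or infinite, characterizes interpolation in $\W_L$. This applies in particular to $L$-smooth star-convex functions in the plane.\qed
\end{remark}

\section{Conclusion}\label{sec:con}

We characterized the first-order data of smooth weakly quasar-convex functions by inequalities along chains, and showed that for $n\ge2$ no bound on the number of points in such a characterization is possible. Two points nevertheless determine the best smoothness constant up to the factor $9$, and this factor is optimal.

Some questions remain open. The best factor for tests on $k\ge3$ points lies in $]1,9]$ when $n\ge2$, and we have not determined it. When $\rho+\mu>0$, our lower bound uses large $L$, and a smaller factor may suffice for fixed ratios $\rho/L$ and $\mu/L$, as it does when $c\ge L$. Finally, our growth condition is global, and we have not treated growth on a sublevel set only.

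\begin{thebibliography}{99}\small

\bibitem{ALM} D.~Azagra, E.~Le Gruyer, and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 274, 2018.

\bibitem{AM} D.~Azagra and C.~Mudarra. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. \emph{J. Math. Anal. Appl.}, 446, 2017.

\bibitem{DHLL} A.~Daniilidis, M.~Haddou, E.~Le Gruyer, and O.~Ley. Explicit formulas for $C^{1,1}$ Glaeser--Whitney extensions of 1-Taylor fields in Hilbert spaces. \emph{Proc. Amer. Math. Soc.}, 146, 2018.

\bibitem{DT} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.}, 145, 2014.

\bibitem{FIL} C.~Fefferman, A.~Israel, and G.~K. Luli. Interpolation of data by smooth non-negative functions. \emph{Rev. Mat. Iberoam.}, 33, 2017.

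\bibitem{FK} C.~Fefferman and B.~Klartag. An example related to Whitney extension with almost minimal $C^m$ norm. \emph{Rev. Mat. Iberoam.}, 25, 2009.

\bibitem{HMR} M.~Hardt, T.~Ma, and B.~Recht. Gradient descent learns linear dynamical systems. \emph{J. Mach. Learn. Res.}, 19, 2018.

\bibitem{HSS} O.~Hinder, A.~Sidford, and N.~S. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. In \emph{Conference on Learning Theory}, 2020.

\bibitem{JL} F.~Jiang and G.~K. Luli. Optimal $C^{1,1}$ and quasi-optimal $C^2$ monotone interpolation with curvature control. arXiv:2605.14302, 2026.

\bibitem{KL} A.~Khademi and F.~Lara. Weakly quasar-convex optimization. arXiv:2610.10927, 2026.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55, 1986.

\bibitem{LG} E.~Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. \emph{Geom. Funct. Anal.}, 19, 2009.

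\bibitem{MSHS} J.~F. Matos Ascona, D.~R. Souza, J.~C. Huaccha Neyra, and L.~Santa Cruz Calder\'on. Exact moduli and optimal constants for quasar-convex functions. arXiv:2612.46952.

\bibitem{NP} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108, 2006.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{RH} A.~Rubbens and J.~M. Hendrickx. A constraint-based approach to function interpolation, with application to performance estimation for weakly convex optimisation. arXiv:2405.08405, 2024.

\bibitem{RHT} A.~Rubbens, J.~M. Hendrickx, and A.~B. Taylor. A constructive approach to strengthen algebraic descriptions of function and operator classes. Preprint, 2025.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161, 2017.

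\bibitem{We} J.~C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.}, 8, 1973.

\bibitem{Wh} H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.}, 36, 1934.

\end{thebibliography}
\end{document}
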